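\documentclass[3p]{elsarticle}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Universal approximation by ExSpliNet: A short and direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fakhoury, Fakhoury, and Speleers deduced from the Kolmogorov superposition
theorem that their spline network ExSpliNet, with $2D+1$ trees and one level,
approximates every continuous function on $[0,1]^D$. We prove this result without
any superposition theorem. An explicit update of the weights turns any network
with $T$ trees and inner weights in $[0,1/D)$ into another such network, whose
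error is at most $2D/T$ times the old one plus an arbitrarily small amount. The
argument needs only uniform continuity and the fact that B-splines form a local,
nonnegative partition of unity.
\end{abstract}

\maketitle

\section{Introduction}
ExSpliNet \cite{Fakhoury} is a neural network model built from B-splines. With one
level and $T$ trees, it computes a function
\begin{equation}\label{eq:model}
E(\bm{x})=\sum_{t=1}^{T}\Phi_t\bigl(y_t(\bm{x})\bigr),\qquad
y_t(\bm{x}):=\sum_{d=1}^{D}\Psi_{t,d}(x_d),\qquad \bm{x}\in[0,1]^D,
\end{equation}
where the \emph{inner functions} $\Psi_{t,d}$ and the \emph{outer functions}
$\Phi_t$ are univariate splines on uniform knots. The sums $y_t$ are called
\emph{features}. The main theorem on this model \cite[Theorem~7.1]{Fakhoury} says
that $T=2D+1$ trees suffice to approximate any continuous function to any accuracy,
in every $L_k$-norm with $1\leq k\leq\infty$. This theorem is our subject. (The
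companion result \cite[Theorem~7.4]{Fakhoury} is the classical error estimate for
tensor-product splines, applied to a network whose inner layer is the identity.)

\subsection{Proofs through exact representation}\label{sec:exact}
The proof in \cite{Fakhoury} starts from the Kolmogorov superposition theorem (KST)
\cite{Kolmogorov}, which writes the target exactly in the form \eqref{eq:model},
with $T=2D+1$ and continuous inner and outer functions. These functions are then
approximated by splines and rescaled to meet the constraints on the weights. Almost
all the work is thus contained in the KST.

The simplest proof of the KST that we know is the category argument of Kahane
\cite{Kahane} and Hedberg \cite{Hedberg}; see \cite{DzhenzherSkopenkov} for an
exposition. First, arbitrary inner functions are perturbed into staircases that
separate the cells of $2D+1$ shifted grids, usually with the help of rationally
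independent numbers. Interpolation then yields outer functions that reduce the
error for a given target by a fixed factor. Next, the inner functions allowing
such a reduction are shown to form an open set, and Baire's theorem provides inner
functions that work for a countable dense set of targets, hence for all targets.
Finally, the outer functions are obtained by summing an infinite series of
corrections. Constructive proofs \cite{Braun,Sprecher} replace Baire's theorem by a
delicate limit construction of the inner functions.

\subsection{Direct approximate constructions}
K\r{u}rkov\'a \cite{Kurkova} proposed to give up exact representation and to build
approximate superpositions directly. In her construction, as in the smooth ones of
\cite{Igelnik,Song}, the number of terms grows as the error decreases. Recently,
Dzhenzher \cite[Theorem~2.3]{Dzhenzher} gave an explicit piecewise linear
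construction with a fixed number $T$ of terms, in which cells are labeled by
numerals. It performs one reduction step, and its error bound contains the term
$\frac{D}{T-D}\|f\|_\infty$. Applying such a step again to the residual calls for
a finer grid, hence for new inner functions, and adding the two approximations
gives $2T$ terms. In the category proof, this is the obstacle that Baire's theorem
removes.

\subsection{Contributions of the paper}
We show that the old approximation and its correction fit into the same $T$ trees.
We round each inner function to one digit in a large base $b$, and write the
approximate position of the input in the next $D$ digits. The old outer functions
hardly notice this change, while a correction added to them can read the position
and return the value of the residual there.

This gives the whole theorem from one explicit update of the weights
(Proposition~\ref{pro:update}). Of the route in Section~\ref{sec:exact}, only the
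error reduction remains. There is no openness argument, no Baire theorem, no
countable dense set, no rational independence, and no infinite series. The final
spline approximation and rescaling also disappear, because the update maps valid
networks to valid networks. The degrees of the splines and the output dimension
can be prescribed freely.

Several ingredients are borrowed. The shifted grids, and the observation that a
point is badly placed for at most $D$ of them, are Kolmogorov's \cite{Kolmogorov}.
The closest earlier argument is the perturbation step of \cite{Hedberg,Kahane};
Proposition~\ref{pro:update} is an explicit spline form of that step which carries
the previous approximation along. Encoding a position by digits is also well
known; see \cite{Dzhenzher,SchmidtHieber,Sprecher}. Our contribution is to combine
these ideas in a way that makes the rest of the classical proof unnecessary.

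\subsection{Outline of the paper}
Section~\ref{sec:Splines} records the property of B-splines that we use, and
Section~\ref{sec:Architecture} fixes the class of networks. The proof is in
Section~\ref{sec:Approximation}, and Section~\ref{sec:Conclusion} comments on its
scope.

\section{Preliminaries on B-splines}\label{sec:Splines}
We write $|\cdot|$ for the maximum norm of a vector, $\|g\|_\infty$ for the
supremum of $|g|$, and $\|g\|_k$ for the $L_k$-norm of $|g|$. The modulus of
continuity of $g$ is $\omega(g,\delta):=\sup\{|g(x)-g(x')|:|x-x'|\leq\delta\}$.

For integers $N>p\geq1$, let $\xi_1\leq\cdots\leq\xi_{N+p+1}$ list the points
$i/(N-p)$, $i=0,\ldots,N-p$, with $0$ and $1$ each taken $p+1$ times. The
corresponding B-splines of degree $p$ are denoted by $B_{N,p,n}$, $n=1,\ldots,N$.
On $[0,1]$ they are continuous and nonnegative, their sum is one, and $B_{N,p,n}$
vanishes outside $[\xi_n,\xi_{n+p+1}]$; see \cite{deBoor}. The coefficients of a
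spline in this basis are its \emph{weights}.

We choose weights by sampling, as in Schoenberg's operator \cite{deBoor}. The
sampled function may be discontinuous.

\begin{definition}\label{def:Q}
For integers $p,K\geq1$ and a bounded scalar or vector function $g$ on $[0,1]$, set
$$Q_{p,K}\,g:=\sum_{n=1}^{N}g(\xi_n)B_{N,p,n},\qquad N:=p+(p+1)K.$$
\end{definition}

\begin{proposition}\label{pro:Q}
For $x\in[0,1]$, the value $(Q_{p,K}\,g)(x)$ is a convex combination of values of
$g$ on the window
$$I_K(x):=[x-1/K,\,x]\cap[0,1].$$
In particular,
\begin{itemize}
\item[(a)] $\|Q_{p,K}\,g\|_\infty\leq\|g\|_\infty$;
\item[(b)] $(Q_{p,K}\,g)(x)=g(x)$ if $g$ is constant on $I_K(x)$;
\item[(c)] $\|Q_{p,K}\,g-h\|_\infty\leq\|g-h\|_\infty+\omega(h,1/K)$ for every
continuous $h$.
\end{itemize}
\end{proposition}
\begin{proof}
The numbers $B_{N,p,n}(x)$ are nonnegative with sum one. If $B_{N,p,n}(x)\neq0$,
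then $\xi_n\leq x\leq\xi_{n+p+1}\leq\xi_n+1/K$, so $\xi_n\in I_K(x)$.
\end{proof}

\section{Network architecture}\label{sec:Architecture}
Fix the input dimension $D$, the output dimension $O$, the number of trees $T$, and
two degrees $p,q\geq1$.

\begin{definition}\label{def:class}
The class $\cE$ consists of all functions \eqref{eq:model} with
$$\Psi_{t,d}=\sum_{n=1}^{N}v^{t,d}_nB_{N,p,n},\qquad
\Phi_t=\sum_{m=1}^{M}w^t_mB_{M,q,m},$$
where $N>p$ and $M>q$ are arbitrary, $v^{t,d}_n\in[0,1/D)$, and $w^t_m\in\R^O$.
\end{definition}

Each $\Psi_{t,d}$ takes values in $[0,1/D)$, so each feature takes values in
$[0,1)$, and $E$ is well defined and continuous. The zero function belongs to
$\cE$. In \cite{Fakhoury}, a network is valid if $0\leq v^{t,d}_n\leq\nu^{t,d}$ for
some numbers with $\sum_d\nu^{t,d}\leq1$. Taking $\nu^{t,d}=1/D$, we see that every
member of $\cE$ is a valid ExSpliNet function with $T$ trees and $L=1$ level.

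\section{Expressive power results}\label{sec:Approximation}
We first improve a given network and then deduce the approximation theorem.

\subsection{Updating the weights}

\begin{proposition}\label{pro:update}
Let $f:[0,1]^D\to\R^O$ be continuous. For any $E\in\cE$ and $\delta>0$, there is
$\widetilde E\in\cE$ such that
$$\|f-\widetilde E\|_\infty\leq\frac{2D}{T}\,\|f-E\|_\infty+\delta.$$
\end{proposition}
\begin{proof}
Write $E$ as in \eqref{eq:model} and set $r:=f-E$. Let $b\geq2$ be a multiple of
$D$. All limits below are taken as $b\to\infty$, with $f$ and $E$ fixed.

\emph{The new network.} Tree $t$ assigns to $x\in[0,1]$ the digit
$$j_t(x):=\Bigl\lfloor(b-1)x+\frac{t-1}{T}\Bigr\rfloor\in\{0,\ldots,b-1\},$$
which satisfies $|j_t(x)/b-x|\leq2/b$. We append this digit to a rounded value of
the old inner function:
\begin{equation}\label{eq:write}
S_{t,d}(x):=\frac{\bigl\lfloor b\,\Psi_{t,d}\bigl(j_t(x)/b\bigr)\bigr\rfloor}{b}
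+\frac{j_t(x)}{b^{d+1}}.
\end{equation}
To read the digits back, define for $y\in[0,1]$
\begin{equation}\label{eq:read}
R(y):=r\Bigl(\frac{i_1}{b},\ldots,\frac{i_D}{b}\Bigr),\quad\text{where}\quad
\lceil b^{D+1}y\rceil\equiv\sum_{d=1}^{D}i_d\,b^{D-d}\pmod{b^D}
\end{equation}
and $i_1,\ldots,i_D\in\{0,\ldots,b-1\}$. With $K:=2b^{D+1}$, set
\begin{equation}\label{eq:update}
\widetilde\Psi_{t,d}:=Q_{p,Tb}\,S_{t,d},\qquad
\widetilde\Phi_t:=Q_{q,K}\Bigl(\Phi_t+\frac{R}{T}\Bigr),
\end{equation}
and let $\widetilde y_t$ and $\widetilde E$ be the resulting features and network.
Since $b/D$ is an integer and $0\leq\Psi_{t,d}<1/D$, the first term in
\eqref{eq:write} lies in $[0,1/D-1/b]$. The second lies in $[0,1/b)$. Hence the new
inner weights lie in $[0,1/D)$, and $\widetilde E\in\cE$.

\emph{The old approximation is retained.} From \eqref{eq:write} we have
$$\|S_{t,d}-\Psi_{t,d}\|_\infty\leq1/b+\omega(\Psi_{t,d},2/b).$$
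Proposition~\ref{pro:Q}(c) therefore gives $\widetilde y_t\to y_t$ uniformly. It
also gives $Q_{q,K}\Phi_t\to\Phi_t$ uniformly. As $\Phi_t$ is uniformly continuous,
it follows that $\sum_t(Q_{q,K}\Phi_t)\circ\widetilde y_t\to E$ uniformly. Thus,
uniformly in $\bm{x}$,
\begin{equation}\label{eq:error}
f(\bm{x})-\widetilde E(\bm{x})=\frac1T\sum_{t=1}^{T}
\Bigl[r(\bm{x})-(Q_{q,K}R)\bigl(\widetilde y_t(\bm{x})\bigr)\Bigr]+o(1).
\end{equation}
By Proposition~\ref{pro:Q}(a), each bracket has norm at most $2\|r\|_\infty$.

\emph{All but $D$ brackets are small.} Fix $\bm{x}\in[0,1]^D$, and call $t$
\emph{good} if $j_t$ is constant on each of the windows $I_{Tb}(x_d)$,
$d=1,\ldots,D$. The function $j_t$ jumps only at points $s$ with
$(b-1)s+(t-1)/T\in\Z$. Two such points belonging to different trees are at least
$1/(T(b-1))$ apart, whereas a window has length at most $1/(Tb)$. So each of the
$D$ windows rules out at most one tree, and at most $D$ trees are not good.

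Let $t$ be good. Since $S_{t,d}(x)$ depends only on $j_t(x)$,
Proposition~\ref{pro:Q}(b) gives $\widetilde\Psi_{t,d}(x_d)=S_{t,d}(x_d)$ for
every $d$. By \eqref{eq:write}, $b^{D+1}\widetilde y_t(\bm{x})$ is then an integer,
and
$$b^{D+1}\widetilde y_t(\bm{x})\equiv\sum_{d=1}^{D}j_t(x_d)\,b^{D-d}\pmod{b^D}.$$
Because $b^{D+1}/K=1/2$, the ceiling in \eqref{eq:read} equals this integer for all
$y\in I_K(\widetilde y_t(\bm{x}))$. Applying Proposition~\ref{pro:Q}(b) once more,
we obtain
$$(Q_{q,K}R)\bigl(\widetilde y_t(\bm{x})\bigr)
=r\Bigl(\frac{j_t(x_1)}{b},\ldots,\frac{j_t(x_D)}{b}\Bigr).$$
The bracket of a good tree in \eqref{eq:error} thus has norm at most
$\omega(r,2/b)$. Altogether,
$$\|f-\widetilde E\|_\infty\leq\frac{2D}{T}\,\|r\|_\infty+\omega(r,2/b)+o(1).$$
Since $r$ is uniformly continuous, any sufficiently large $b$ gives the claim.
\end{proof}

As an illustration of \eqref{eq:write}, take $D=2$ and $b=10$. Suppose a tree
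assigns the digits $7$ and $5$ to the two inputs, with $\Psi_{t,1}(0.7)=0.34$ and
$\Psi_{t,2}(0.5)=0.28$. If the tree is good, its new feature is
$0.370+0.205=0.575$. This is close to the old value $0.62$, and its last two digits
locate the input.

\subsection{Universal approximation}
The case $T=2D+1$, $O=1$ of the next statement gives
\cite[Theorem~7.1]{Fakhoury}.

\begin{theorem}\label{thm:main}
Let $T\geq2D+1$ and $p,q\geq1$, and let $f:[0,1]^D\to\R^O$ be continuous. For every
$\epsilon>0$, there is a valid ExSpliNet function $E$ with $T$ trees, one level,
inner degree $p$, and outer degree $q$ such that
$$\|f-E\|_k\leq\epsilon,\qquad 1\leq k\leq\infty.$$
\end{theorem}
\begin{proof}
The number $\rho:=\inf_{E\in\cE}\|f-E\|_\infty$ is finite, and
Proposition~\ref{pro:update} implies $\rho\leq(2D/T)\rho$. Since $2D<T$, we have
$\rho=0$. Finally, $\|\cdot\|_k\leq\|\cdot\|_\infty$ on the unit cube.
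\end{proof}

\begin{remark}
The networks built in the proof of \cite[Theorem~7.1]{Fakhoury} also satisfy the
stricter condition $\sum_{d,n}v^{t,d}_n\leq1$. The theorem does not ask for this,
but it can be arranged for any $E\in\cE$. Divide the inner weights by $N$, and
replace $\Phi_t(y)$ by $\Phi_t(Ny)$ on $[0,1/N]$, continuing its last polynomial
piece up to $1$. The function $E$ is unchanged. The new outer function is a
$C^{q-1}$ piecewise polynomial of degree at most $q$ on $N(M-q)$ equal intervals,
and hence a linear combination of the B-splines of degree $q$ on that partition
\cite{deBoor}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} remains true for any number of levels $L$, where the outer
functions are $L$-variate tensor-product splines; compare
\cite[Remark~7.5]{Fakhoury}. Set the inner weights of the additional levels to
zero, and let the outer weights depend only on their first index. The additional
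B-spline factors sum to one, so the network computes the same function.
\end{remark}

\section{Conclusion}\label{sec:Conclusion}
We derived the universal approximation property of ExSpliNet with $2D+1$ trees from
the weight update \eqref{eq:update}. Starting from the zero network, finitely many
updates reach any prescribed accuracy. Each of them changes the knots and the
weights, and keeps the number of trees and the degrees.

The saving comes from letting the inner functions change with the residual. The
argument as given provides neither an exact representation nor inner functions
independent of the target, and the approximation theorem needs neither. Like the
proof in \cite{Fakhoury}, it states no bound on $N$ and $M$ in terms of
$\epsilon$. Since an update in base $b$ uses on the order of $b^{D+1}$ outer
weights per tree, good bounds of this kind would probably require a more
economical encoding.

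\end{document}
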